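# Targeted Influence Maximization with Few Surplus Targets in Undirected Social Networks

Claude

*Autonomous unpublished manuscript*

Jing and Liu showed that targeted influence maximization under the independent cascade model is NP-hard even when $k$ seeds are to influence only $k+1$ targets. Their instances are directed. In this paper, we determine how far this hardness extends to undirected networks with $k+s$ targets, where any node may be a seed and the error in expected influence is measured additively. First, we prove a lower bound on the expected number of targets that any seed set misses. It implies that for $s=1$ some optimal seed set consists of targets only. Then we show that for every $s$ and $0<\epsilon\le1/2$, some seed set with $O(s\log(2s)\log(s/\epsilon))$ non-targets is either optimal or misses at most $\epsilon$ targets in expectation, while $s/2$ non-targets can be necessary. This gives a randomized algorithm with error $\epsilon$ and running time $n^{O(s\log(2s)\log(s/\epsilon))}$ on $n$-node undirected networks. Finally, we locate the hardness threshold for these networks. Achieving error 1 is NP-hard for $s\le k^{\gamma}$, for every fixed $\gamma>0$. Under the randomized Exponential Time Hypothesis, achieving even inverse-polynomial error is not NP-hard for $s=k^{o(1)}$.

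**Keywords:** targeted influence maximization, undirected networks, independent cascade, lower bound, percolation

## 1 INTRODUCTION

Influence maximization asks for $k$ seed nodes from which a message spreads as widely as possible [2]. In its targeted variants, only a specified audience counts [3,4]. Jing and Liu [1] specify the audience by a multidimensional query $Q$ and call the problem MSTIM. It is trivial when $|Q(V)|\le k$, because every target can be seeded. Their Theorem 1 states that one more target already makes it NP-hard.

Two questions remain after this theorem. First, its reduction uses edges that carry influence in one direction only, whereas relations such as friendship are mutual. Second, approximation ratios say little in this regime. With $k+s$ targets, seeding any $k$ of them already has ratio $k/(k+s)$. The task is to win as much as possible of the remaining $s$, so additive error is the appropriate measure. The following example shows that both the directions of the edges and the surplus $s$ matter.

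**Example 1.** Let $k=1$, and consider a star whose leaves are the targets and whose edges have probability $3/4$. With two leaves, seeding the center influences $3/2$ targets in expectation. If the edges point away from the center, this beats seeding a leaf. If they are undirected, a leaf is better, since it gives $25/16$. With three leaves and undirected edges, the center wins again, by $9/4$ against $17/8$.

In a large network it is not clear that anything similar holds. There are only $k+1$ ways to seed $k$ of $k+1$ targets, but there can be exponentially many ways to use non-targets. Moving each seed slightly away from its target could bring many small gains that add up. We show that undirected networks severely limit this effect. The contributions are as follows, all for the independent cascade model on undirected networks with unrestricted seeds.

1. We show that additive error 1 is NP-hard to achieve when $s\le k^\gamma$, for any fixed $\gamma>0$ (Theorem 2).
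2. We prove that the expected number of missed targets is always at least the sum of the $s$ smallest probabilities that a target is cut off from all other targets (Theorem 3). For $s=1$, a seed set of targets attains this bound, and sampling achieves any constant additive error in nearly linear time.
3. As the main result, we prove that some seed set with $O(s\log(2s)\log(s/\epsilon))$ non-targets is optimal or misses at most $\epsilon$ targets in expectation (Theorem 4). The bound is independent of $k$ and $n$, and its dependence on $s$ is optimal up to logarithmic factors.
4. We derive a sampling algorithm for general $s$ (Theorem 5). Under the randomized Exponential Time Hypothesis, it rules out NP-hardness for surplus $k^{o(1)}$ and error at least $2^{-n^{o(1)}}$.

Section 2 discusses related work, and Section 3 gives the definitions and tools. Section 4 contains the hardness results. Section 5 treats one surplus target, Section 6 treats a general surplus, and Section 7 concludes.

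## 2 RELATED WORK

Kempe, Kleinberg and Tardos [2] proved that influence maximization is NP-hard and gave a $(1-1/e-\epsilon)$-approximation. Reverse influence sampling [5] makes this guarantee efficient, and it has been adapted to targeted objectives in [1,3,4]. For undirected independent cascades, Khanna and Lucier [6] improved the greedy ratio by a constant, and Schoenebeck and Tao [7] proved APX-hardness. Filmus, Schwartz and Smal [8] study coverage when the budget is a constant fraction of the number of candidates. Hassin et al. [9] study the equivalent problem of locating facilities in directed networks with failing arcs. Constant-factor guarantees allow an additive error proportional to $k$, so they do not address a small surplus.

The work closest to ours is Theorem 1 of [1], which introduced the case $|Q(V)|=k+1$. We know of no earlier bound on the number of non-target seeds in terms of the surplus. Our Theorem 3 has a deterministic analogue: minimum cuts isolating different terminals can be chosen with disjoint sides (see [10]), so $k$ nodes cannot meet $k+1$ of these sides.

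Our tools come from percolation. We use the conditional correlation inequality of van den Berg, Häggström and Kahn [11] and a superadditivity lemma that Kozma and Nitzan [12] derived from it. Theorem 3 is a short consequence of that lemma. Kozma and Nitzan also conjectured a gluing inequality, which has since been proved; see [13,14]. We do not use it. Our Lemma 2 is of a related kind, but it has a stronger hypothesis and gives a multiplicative bound on a small disconnection probability.

## 3 PRELIMINARY

### 3.1 Targeted Influence Maximization in Undirected Networks

A network $G=(V,E)$ has $n$ nodes and a probability $p_{uv}$ on each edge. It is *undirected* if $p_{uv}=p_{vu}$ for all pairs. A cascade tries each pair at most once, so the independent cascade model then has the following equivalent form. Each undirected edge is *live* independently with its probability, and a node is influenced if a live path joins it to a seed.

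We write $A\leftrightarrow B$ if a live path, possibly of length zero, joins the node sets $A$ and $B$. Otherwise we write $A\nleftrightarrow B$. We identify a node with its singleton and write $A+x$ and $A-x$ for adding and removing a node.

**Definition 1 (MSTIM and surplus).** Let $T=Q(V)$ be the target set, with $|T|=k+s$ and $k,s\ge1$. We call $s$ the *surplus*. For $S\subseteq V$, let $M(S)$ be the expected number of targets that $S$ does not influence. In an undirected network,
$$M(S)=\sum_{u\in T}\Pr[u\nleftrightarrow S].$$
MSTIM asks to minimize $M(S)$ subject to $|S|\le k$. The minimum is denoted by $M^*$. A feasible set *has error $\epsilon$* if $M(S)\le M^*+\epsilon$.

One binary attribute can select any target set, so the query plays no further role. Computing connection probabilities exactly is #P-hard [15], and our algorithms estimate them by sampling. Sampling one edge counts as one step.

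Randomized ETH is the hypothesis that, for some $c>0$, no bounded-error algorithm solves 3-SAT in time $O(2^{c\nu})$, where $\nu$ is the number of variables. By sparsification [16], it also excludes time $2^{o(\ell)}$ for formulas with $\ell$ clauses.

### 3.2 Conditional Connection Probabilities

In the probabilistic lemmas and in the proofs of Theorems 3 and 4, we assume that all edge probabilities are below 1. Then every disconnection between disjoint sets has positive probability. The two theorems extend to arbitrary probabilities by continuity, because there are finitely many seed sets.

Let $C_A$ be the set of live edges on live paths starting in $A$.

**Theorem 1** ([11], Theorem 1.5, and Theorem 2.1 with $q=1$). *Let $A,B$ be disjoint node sets in an undirected network. Conditionally on $A\nleftrightarrow B$, any two functions of $(C_A,C_B)$ that are increasing in $C_A$ and decreasing in $C_B$ have nonnegative covariance.*

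We also use Harris's inequality [17], which says that any two decreasing events have nonnegative covariance. It covers the case $B=\emptyset$.

**Definition 2.** For a node $x$ and disjoint sets $A,B$, let
$$\psi_x(A,B)=\Pr[x\leftrightarrow A\mid A\nleftrightarrow B].$$

**Lemma 1** (Kozma and Nitzan [12], Lemmas 1 and 2). *Let $A,A',B$ be pairwise disjoint, and let $\mathcal E$ be the event that no two of them are connected. Then*

- (a) $\psi_x(A,A'\cup B)\le\psi_x(A,B)$;
- (b) $\psi_x(A,A'\cup B)\le\Pr[x\leftrightarrow A\mid\mathcal E]$;
- (c) $\psi_x(A,A'\cup B)+\psi_x(A',A\cup B)\le\psi_x(A\cup A',B)$.

*Proof.* Each part applies Theorem 1. For (a), condition on $A\nleftrightarrow B$. The event $x\leftrightarrow A$ is increasing in $C_A$, and $A\nleftrightarrow A'$ is decreasing in $C_A$. For (b), condition on $A\nleftrightarrow A'\cup B$ and note that $A'\nleftrightarrow B$ is decreasing in $C_{A'\cup B}$.

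By (b), the left side of (c) is at most $\Pr[x\leftrightarrow A\cup A'\mid\mathcal E]$. This is at most the right side, since $A\nleftrightarrow A'$ is decreasing in $C_{A\cup A'}$. ∎

Repeated use of (c) gives, for every node $x$ and set $A$,
$$\sum_{v\in A}\psi_x(v,A-v)\le1. \tag{1}$$
The chain rule and (a) give, for $v\notin B$ and every set $X$,
$$\Pr[v\nleftrightarrow X\mid v\nleftrightarrow B]\ \ge\ \prod_{x\in X}\bigl(1-\psi_x(v,B)\bigr)\ \ge\ 1-\sum_{x\in X}\psi_x(v,B). \tag{2}$$

## 4 THE COMPUTATIONAL COMPLEXITY FOR A SMALL SURPLUS

We first check that the directed hardness at $s=1$ persists at an accuracy that sampling can reach. The proof is a variant of the reduction in [1].

**Proposition 1.** *In directed networks with $s=1$, finding a seed set with error $n^{-6}$ is NP-hard.*

*Proof.* Take an instance of Exact Cover by 3-Sets [18] with $3k$ elements, where $k$ is large. Create a node for each set, a node for each element, and $k+1$ targets. Each set points to its elements with probability 1. Each element points to every target with probability $p=\lceil\log_2k\rceil/k\le1/2$. Put $\beta=(1-p)^{3k}$, so that $(2k)^{-6}\le\beta\le k^{-3}$. An exact cover has $M=(k+1)\beta$.

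Consider any other feasible set, with $j$ non-targets. If $j=k$, it activates at most $3k-1$ elements, so $M\ge(k+1)\beta/(1-p)$. If $j<k$, then $M\ge(j+1)(1-p)^{3j}$. This expression is log-concave in $j$, so
$$M\ge\min\{1,\ k(1-p)^{3k-3}\}\ge(k+1)\beta/(1-p).$$
In both cases $M$ exceeds $(k+1)\beta$ by more than $\beta>n^{-6}$. ∎

In undirected networks, a simple reduction works once the surplus is polynomial.

**Theorem 2.** *The following hold for undirected networks.*

- (i) *For each fixed $\gamma>0$, finding a seed set with error 1 is NP-hard even when $s\le k^\gamma$.*
- (ii) *Under randomized ETH, no algorithm achieves error $1/(180s^3)$ in time $2^{o(s)}$, even when $n=O(s^2)$. In particular, time $n^{o(s/\log s)}$ is impossible for this error.*

*Proof.* Given a 3-CNF formula with $\ell$ clauses, take the standard graph $H$ with a triangle for each clause and edges between complementary literals. It has $3\ell$ nodes. Its independence number is $\ell$ if the formula is satisfiable and is smaller otherwise.

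Take $c$ copies of $H$ and attach leaves until every original node has degree $\Delta=3\ell$. Isolated nodes may also be added. Make every node a target, give every edge probability $p=1/(90\ell^3)$, and put $s=c\ell$ and $k=n-s$.

Let $|S|=k$, and let $d(v)$ be the number of neighbors of $v$ in $S$. For $v\notin S$ we have $|\Pr[v\leftrightarrow S]-p\,d(v)|\le p^2\Delta^2$. The lower estimate is Bonferroni's inequality. The upper estimate holds because any longer live path starts with a live path of two edges. With $D(S)=\sum_{v\notin S}d(v)$, it follows that
$$|M(S)-s+pD(S)|\le sp^2\Delta^2=cp/10.$$

The unseeded nodes with $d(v)=\Delta$ form an independent set of original nodes. Hence, if the formula is unsatisfiable, every $S$ has $D(S)\le s\Delta-c$. If it is satisfiable, some $S$ has $D(S)=s\Delta$, and every $k$-set with error $cp/2$ has $D(S)>s\Delta-c$. A set with this error therefore decides satisfiability.

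For (i), take $c=180\ell^3$ and add isolated nodes until $k^\gamma\ge s$. For (ii), take $c=1$ and add none. ∎

## 5 THE SOLUTION FOR ONE SURPLUS TARGET

**Definition 3 (Isolation probability).** For $v\in T$, let $q_v=\Pr[v\nleftrightarrow T-v]$. Write $q_{(1)}\le q_{(2)}\le\cdots$ for these numbers in increasing order.

**Theorem 3.** *In an undirected network, every $S\subseteq V$ with $|S|\le k$ satisfies*
$$M(S)\ge q_{(1)}+\dots+q_{(s)}.$$
*In particular, if $s=1$ and $v$ minimizes $q_v$, then $T-v$ is an optimal seed set.*

*Proof.* Put $y_v=\Pr[v\nleftrightarrow S\mid v\nleftrightarrow T-v]\in[0,1]$. Then $M(S)\ge\sum_{v\in T}q_vy_v$. By (2) and (1),
$$\sum_{v\in T}y_v\ \ge\ |T|-\sum_{x\in S}\sum_{v\in T}\psi_x(v,T-v)\ \ge\ |T|-|S|\ \ge\ s.$$
Under these constraints, $\sum q_vy_v$ is smallest when $y$ is the indicator of the $s$ smallest $q_v$. The last assertion follows from $M(T-v)=q_v$. ∎

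**Corollary 1.** *In an undirected network with $s=1$, a seed set with error $\epsilon$ can be found with probability $1-\delta$ in time $O((n+|E|)\epsilon^{-2}\log(n/\delta))$, for $0<\epsilon,\delta\le1/2$.*

*Proof.* The connected components of one sampled live graph show which targets are cut off from all other targets. By Hoeffding's inequality, $O(\epsilon^{-2}\log(n/\delta))$ samples estimate all $q_v$ within $\epsilon/2$. Leave the target with the smallest estimate unseeded. ∎

## 6 THE SOLUTION FOR A GENERAL SURPLUS

### 6.1 The Number of Non-Target Seeds

From $s=2$ on, non-target seeds can be necessary.

**Proposition 2.** *For every even $s$ and every $k\ge s/2$, there is an undirected instance in which every seed set with $M(S)<M^*+1/8$ contains $s/2$ non-targets.*

*Proof.* Take $s/2$ copies of the three-leaf star in Example 1, together with $k-s/2$ isolated targets. Define the profit of a component as its expected number of influenced targets minus $7/8$ for each seed in it. A star has profit $11/8$ if its center is its only seed, and at most $10/8$ otherwise. An isolated target has profit at most $1/8$. Seeding the centers and the isolated targets uses exactly $k$ seeds and maximizes every profit. Any feasible set that omits a center loses at least $1/8$. ∎

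The main theorem shows that this example is nearly the worst one. Put
$$b=410\,s\ln(2s),\qquad R(s,\epsilon)=2b\ln(4b/\epsilon)=O\bigl(s\log(2s)\log(s/\epsilon)\bigr).$$

**Theorem 4.** *For every undirected instance and every $0<\epsilon\le1/2$, there is a set $S$ of $k$ seeds with*
$$M(S)\le\max\{M^*,\epsilon\}\qquad\text{and}\qquad|S\setminus T|\le R(s,\epsilon).$$

The proof pairs all but $O(s)$ of the non-target seeds with nearby targets. Moving a seed to its partner saves that target but can harm the others. We first prove an inequality that bounds the total harm, however many seeds are moved.

### 6.2 A Telescoping Inequality

**Lemma 2.** *Let $B$, $\{u\}$ and $Y=\{x_1,\dots,x_j\}$ be pairwise disjoint, and let $Y_i=\{x_1,\dots,x_i\}$. Suppose that $0<\theta_i\le\theta\le1$ and*
$$\psi_{x_i}(B,Y_{i-1}+u)\ge1-\theta_i\qquad(1\le i\le j).$$
*Put $\alpha_i=\psi_{x_i}(u,B\cup Y_{i-1})$ and $z=\Pr[u\nleftrightarrow B\cup Y]$. Then*
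$$\sum_{i=1}^j\frac{\alpha_i}{\theta_i}\le2\ln\frac1z\qquad\text{and}\qquad\Pr[u\nleftrightarrow B]\le z^{1-2\theta}.$$

*Proof.* Consider the ratios
$$\rho_i=\frac{\Pr[Y_i+u\nleftrightarrow B]}{\Pr[Y_i\nleftrightarrow B+u]}.$$
We have $\rho_0=\Pr[u\nleftrightarrow B]\ge z$. By Harris's inequality, the denominator of $\rho_j$ is at least $\Pr[Y\nleftrightarrow B]\Pr[Y\nleftrightarrow u]$. Hence $\rho_j\le1/\Pr[Y\nleftrightarrow u]\le1/z$.

From $i-1$ to $i$, the numerator is multiplied by $\zeta_i=1-\psi_{x_i}(B,Y_{i-1}+u)\le\theta_i$. The denominator is multiplied by $1-\psi_{x_i}(B+u,Y_{i-1})$, which is at most $\zeta_i-\alpha_i$ by Lemma 1(c). Therefore
$$0<\frac{\rho_{i-1}}{\rho_i}\le1-\frac{\alpha_i}{\zeta_i}\le1-\frac{\alpha_i}{\theta_i}.$$
Multiplying over $i$ gives $z^2\le\prod_i(1-\alpha_i/\theta_i)$, and the first assertion follows.

By Bernoulli's inequality, $1-\alpha_i\ge(1-\alpha_i/\theta_i)^{\theta_i}\ge(1-\alpha_i/\theta_i)^{\theta}$. The chain rule now gives
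$$z=\Pr[u\nleftrightarrow B]\prod_i(1-\alpha_i)\ge\Pr[u\nleftrightarrow B]\,z^{2\theta}.\qquad∎$$

### 6.3 Pairing Seeds with Targets

We need an upper bound to accompany Theorem 3.

**Lemma 3.** *If $|T|\ge3s$, then some $k$-subset $A$ of $T$ has $M(A)\le3s\,q_{(3s)}$.*

*Proof.* Start from $A=T$ and delete $s$ targets one at a time. At each step let $W=T\setminus A$, so that $|W|<s$, and put $c_v=\sum_{w\in W}\psi_w(v,A-v)$ for $v\in A$. By (1), fewer than $2s$ nodes have $c_v>1/2$. Hence some $v\in A$ has both $c_v\le1/2$ and $q_v\le q_{(3s)}$.

By (2), $q_v\ge(1-c_v)\Pr[v\nleftrightarrow A-v]$. Deleting $v$ increases $M$ by
$$\sum_{w\in W+v}\Pr[w\leftrightarrow v,\ v\nleftrightarrow A-v]=(1+c_v)\Pr[v\nleftrightarrow A-v]\le3q_v.\qquad∎$$

The following notation is fixed until the end of Section 6.4. Let $\mu=\max\{M^*,\epsilon\}\le s$. Among the $k$-sets with $M(S)\le\mu$, choose $S$ with the fewest non-targets. Thus
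$$M(S')>\mu\quad\text{for every $k$-set $S'$ with fewer non-targets than $S$.} \tag{3}$$
Put
$$X=S\setminus T,\quad r=|X|,\quad U=T\setminus S,\quad N=|U|=r+s,\quad \lambda=\frac{\mu}{3s},\quad L=\ln\frac N\mu.$$
We may assume $r\ge2s$, since otherwise Theorem 4 holds. Then $|T|\ge3s$ and $L\ge1$. By Lemma 3 and (3), fewer than $3s$ targets have $q_v\le\lambda$.

**Lemma 4.** *There is a set $P\subseteq U$ with $|P|\ge r-112s$, together with distinct seeds $x_v\in X$ and numbers $\theta_v\in(0,1/5]$ for $v\in P$, such that*

- (i) $\Pr[v\nleftrightarrow S]\ge\lambda\theta_v/2$;
- (ii) $\psi_{x_v}(B,A)\ge1-\theta_v$ *for all disjoint $A,B\subseteq(S\cup T)-x_v$ with $v\in B$.*

*Proof.* For $v\in U$ and $x\in X$, put
$$a_{vx}=\psi_x(v,T-v),\qquad a_v=\sum_{x\in X}a_{vx},\qquad y_v=\Pr[v\nleftrightarrow X\mid v\nleftrightarrow T-v].$$
Since $\Pr[v\nleftrightarrow S]\ge q_vy_v$, we have $\sum_{v\in U}y_v\le3s+\mu/\lambda=6s$. By (1), $\sum_{v\in U}a_v\le r$. By (2), $a_v-1+y_v\ge0$. Hence the nonnegative numbers $e_v=y_v+(a_v-1+y_v)$ have sum at most $12s+r-N=11s$.

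Let $P$ consist of the $v\in U$ with $q_v>\lambda$ and $e_v\le1/10$. Then $|P|\ge N-113s=r-112s$. Each $v\in P$ has $y_v\le1/10$ and $a_v\le11/10$.

Fix $v\in P$. We have $1-a\ge e^{-2a}$ on $[0,3/4]$. If all $a_{vx}$ were at most $3/4$, then (2) would give $y_v\ge e^{-2.2}>1/10$. So some $x_v\in X$ has $a_{vx_v}>3/4$. These seeds are distinct by (1).

The other $a_{vx}$ sum to less than $1/2$. By (2), $y'_v=\Pr[v\nleftrightarrow X-x_v\mid v\nleftrightarrow T-v]\ge1/2$. Define
$$\theta_v=y_v/y'_v=1-\psi_{x_v}\bigl(v,(S\cup T)-v-x_v\bigr).$$
Then $0<\theta_v\le2y_v\le1/5$, and (i) follows from $\Pr[v\nleftrightarrow S]\ge q_vy_v$. For (ii), parts (c) and (a) of Lemma 1 give
$$\psi_{x_v}(B,A)\ge\psi_{x_v}\bigl(v,A\cup(B-v)\bigr)\ge1-\theta_v.\qquad∎$$

### 6.4 Moving Seeds to Their Partners

For $I\subseteq P$, put
$$X_I=\{x_v:v\in I\},\qquad S_I=(S\setminus X_I)\cup I,\qquad\Theta(I)=\sum_{v\in I}\theta_v.$$
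Lemma 4(i) gives $\Theta(P)\le2\mu/\lambda=6s$. For each $u\in U\setminus I$, Lemma 4(ii) allows us to apply Lemma 2 with $B=S_I$ and $Y=X_I$. In this application, we denote $z$ by $z_u=\Pr[u\nleftrightarrow S\cup I]$, and we denote the number $\alpha_i$ belonging to $x_v$ by $\alpha_{uv}$.

We first move all the seeds in $X_I$ at once.

**Lemma 5.** *If $I\subseteq P$ is nonempty and $\theta=\max_{v\in I}\theta_v$, then $\Theta(I)<20sL\theta$.*

*Proof.* By Lemma 4(i),
$$\sum_{u\in U\setminus I}z_u\le M(S)-\sum_{v\in I}\Pr[v\nleftrightarrow S]\le\mu\Bigl(1-\frac{\Theta(I)}{6s}\Bigr).$$
Lemma 2, Hölder's inequality and $1-2\theta\ge3/5$ give
$$M(S_I)\le\sum_{u\in U\setminus I}z_u^{1-2\theta}\le N^{2\theta}\Bigl(\sum_{u\in U\setminus I}z_u\Bigr)^{1-2\theta}\le\mu\exp\Bigl(2\theta L-\frac{\Theta(I)}{10s}\Bigr).$$
By (3), the exponent must be positive. ∎

Lemma 5 forces the tail sums of the sorted numbers $\theta_v$ to decrease geometrically. To bound the length of the tail, we move one seed at a time.

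**Lemma 6.** *If $I\subseteq P$ and $\Theta(I)\le1/(40s)$, then $|I|\le60sL$.*

*Proof.* Let $v\in P$, and let $A,B$ be as in Lemma 4(ii). The events $A\nleftrightarrow B$ and $x_v\leftrightarrow B$ together imply $A\nleftrightarrow B+x_v$. Since $\theta_v\le1/5$, we obtain
$$\Pr[A\nleftrightarrow B]\le\tfrac54\Pr[A\nleftrightarrow B+x_v], \tag{4}$$
$$\Pr[A+x_v\nleftrightarrow B]\le\theta_v\Pr[A\nleftrightarrow B]\le\tfrac54\theta_v\Pr[A\nleftrightarrow B+x_v]. \tag{5}$$

*The gain and the harm of one move.* Write $S_v=S-x_v+v$, and put
$$g_v=M(S)-M(S+v)=\sum_{u\in U}\Pr[u\leftrightarrow v,\ u\nleftrightarrow S],$$
$$h_v=M(S_v)-M(S+v)=\sum_{u\in U-v}\Pr[u\leftrightarrow x_v,\ u\nleftrightarrow S_v].$$
Using Lemma 4(i), then (3), and then (5) with $A=\{u\}$ and $B=S_v$, we get
$$\lambda\theta_v/2\le g_v<h_v\le\tfrac54\theta_v\mu. \tag{6}$$

*Joint misses.* We claim that every $w\in P$ satisfies
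$$\sum_{u\in U}\Pr[\{u,w\}\nleftrightarrow S]\le\tfrac52\theta_w\mu. \tag{7}$$
The outcomes with $u\leftrightarrow w$ contribute $g_w\le\frac54\theta_w\mu$. In the other outcomes, $x_w\nleftrightarrow w$ holds, and so does the event $\mathcal E$ that no two of $\{w\}$, $\{u\}$ and $S-x_w$ are connected. Lemmas 1(b) and 4(ii) give $\Pr[x_w\nleftrightarrow w\mid\mathcal E]\le\theta_w$. By (4),
$$\Pr[\mathcal E]\le\Pr[u\nleftrightarrow S_w]\le\tfrac54\Pr[u\nleftrightarrow S].$$
Summing over $u$ proves (7).

*Splitting the harm.* Fix $v\in I$, and split each event in the sum $h_v$ according to whether $u\leftrightarrow I-v$.

If $u\leftrightarrow w$ for some $w\in I-v$, then $\{u,w,x_v\}\nleftrightarrow S_v$. By (5) with $A=\{u,w\}$ and by (7), these outcomes contribute at most
$$\tfrac54\theta_v\cdot\tfrac52\Theta(I)\mu\le\frac{5\theta_v\mu}{64s}\le\frac{\lambda\theta_v}4.$$

Otherwise $u\notin I$ and $u\nleftrightarrow B_v$, where $B_v=(S-x_v)\cup I$. By Lemma 1(a) and (4), the contribution of such a $u$ is
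$$\psi_{x_v}(u,B_v)\Pr[u\nleftrightarrow B_v]\le\tfrac54\alpha_{uv}z_u.$$

Comparing with the lower bound on $h_v$ in (6), we find
$$\frac\lambda5\le\sum_{u\in U\setminus I}z_u\frac{\alpha_{uv}}{\theta_v}.$$
Now sum over $v\in I$ and apply Lemma 2. Since $z\ln(1/z)=zL+z\ln\frac{\mu}{Nz}\le zL+\mu/N$ and $\sum_u z_u\le\mu$, this gives
$$\frac{\lambda|I|}5\le2\sum_{u\in U\setminus I}z_u\ln\frac1{z_u}\le2\mu(L+1)\le4\mu L.$$
The lemma follows from $\mu=3s\lambda$. ∎

*Proof of Theorem 4.* Start with $I=P$ and repeatedly remove an element with the largest $\theta_v$. By Lemma 5, each removal multiplies $\Theta(I)$ by at most $1-1/(20sL)$. Since $\Theta(P)\le6s$, at most $\lceil20sL\ln(240s^2)\rceil$ removals bring $\Theta(I)$ down to $1/(40s)$ or less. Lemmas 4 and 6 then give
$$r\le112s+20sL\ln(240s^2)+1+60sL\le bL\le b\ln(2r/\epsilon).$$
Finally, $\ln(2r/\epsilon)\le\ln(4b/\epsilon)+r/(2b)$, so $r\le2b\ln(4b/\epsilon)$. ∎

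### 6.5 The Sampling Algorithm

**Algorithm 1.** Small-Surplus-MSTIM.

**Input:** An undirected network $G$, targets $T$, a budget $k$, and $\epsilon,\delta\in(0,1/2]$
**Output:** A seed set

1. Put $R=\lfloor R(s,\epsilon/2)\rfloor$.
2. Let $\mathcal F$ consist of all sets $(T\setminus U)\cup X$ with $X\subseteq V\setminus T$, $U\subseteq T$, $|X|\le R$ and $|U|=|X|+s$.
3. Sample $\lceil8n^2\epsilon^{-2}\ln(2|\mathcal F|/\delta)\rceil$ independent live graphs.
4. Return a member of $\mathcal F$ that misses the fewest targets on average over the samples.

**Theorem 5.** *On an undirected network, Algorithm 1 returns a seed set with error $\epsilon$ with probability at least $1-\delta$. Its running time is $n^{O(s\log(2s)\log(s/\epsilon))}\log(1/\delta)$.*

*Proof.* By Theorem 4, some member of $\mathcal F$ has error $\epsilon/2$. The number of missed targets in a sample lies in $[0,n]$. By Hoeffding's inequality and a union bound, all the averages are within $\epsilon/4$ of their expectations with probability at least $1-\delta$. The output then has error $\epsilon$. The running time follows from $|\mathcal F|\le(n+1)^{2R+s}$ and $\epsilon^{-2}\le2^{O(R)}$. ∎

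For $\epsilon=1/(180s^3)$, the exponent is $O(s\log^2(2s))$. By Theorem 2(ii), it cannot be reduced to $o(s/\log s)$ under randomized ETH.

**Corollary 2.** *Assume randomized ETH. For undirected networks with $s\le k^{o(1)}$, finding a seed set with error $\epsilon(n)\ge2^{-n^{o(1)}}$ is not NP-hard.*

*Proof.* Algorithm 1 solves this problem in time $2^{n^{o(1)}}\log(1/\delta)$, up to polynomial factors. A polynomial-time reduction from 3-SAT would therefore give a bounded-error algorithm with running time $2^{o(\ell)}$ on formulas with $\ell$ clauses. ∎

## 7 CONCLUSION

The hardness of MSTIM with $k+1$ targets depends on the directions of the edges. In an undirected network, it is optimal to seed all targets except one with the smallest isolation probability. With $k+s$ targets, the number of non-target seeds needed for a fixed additive error is nearly linear in $s$. For inverse-polynomial error, NP-hardness begins at surplus 1 in directed networks. In undirected networks it holds at surplus $k^\gamma$ and, under randomized ETH, fails at surplus $k^{o(1)}$.

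We have not settled whether the dependence on $\epsilon$ in Theorem 4 is necessary. In particular, it remains open whether, for each fixed $s\ge2$, some exactly optimal seed set has a bounded number of non-targets even when $M^*$ is arbitrarily small.

## REFERENCES

1. Jing D, Liu T. Efficient Targeted Influence Maximization Based on Multidimensional Selection in Social Networks. *Front Phys* (2021) 9:768181.
2. Kempe D, Kleinberg J, Tardos É. Maximizing the Spread of Influence through a Social Network. In: KDD (2003).
3. Li Y, Zhang D, Tan K-L. Real-time Targeted Influence Maximization for Online Advertisements. *Proc VLDB Endow* (2015) 8:1070–81.
4. Nguyen HT, Thai MT, Dinh TN. A Billion-Scale Approximation Algorithm for Maximizing Benefit in Viral Marketing. *IEEE/ACM Trans Networking* (2017) 25:2419–29.
5. Borgs C, Brautbar M, Chayes J, Lucier B. Maximizing Social Influence in Nearly Optimal Time. In: SODA (2014).
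6. Khanna S, Lucier B. Influence Maximization in Undirected Networks. In: SODA (2014).
7. Schoenebeck G, Tao B. Influence Maximization on Undirected Graphs: Towards Closing the (1−1/e) Gap. In: EC (2019).
8. Filmus Y, Schwartz R, Smal AV. Separating Coverage and Submodular: Maximization Subject to a Cardinality Constraint. arXiv:2411.05553 (2024).
9. Hassin R, Ravi R, Salman FS, Segev D. The Approximability of Multiple Facility Location on Directed Networks with Random Arc Failures. *Algorithmica* (2020).
10. Dahlhaus E, Johnson DS, Papadimitriou CH, Seymour PD, Yannakakis M. The Complexity of Multiterminal Cuts. *SIAM J Comput* (1994) 23:864–94.
11. van den Berg J, Häggström O, Kahn J. Some Conditional Correlation Inequalities for Percolation and Related Processes. *Random Struct Algorithms* (2006) 29:417–35. arXiv:math/0408176.
12. Kozma G, Nitzan S. A Reduction of the θ(p_c)=0 Problem to a Conjectured Inequality. arXiv:2401.12397 (2024).
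13. Gouéré J-B. On the Proof of the Kozma–Nitzan Conjecture. arXiv:2610.30063 (2026).
14. Blanc-Renaudie A. Notes on Kozma and Nitzan's Proof of θ(p_c)=0. arXiv:2610.10502 (2026).
15. Valiant LG. The Complexity of Enumeration and Reliability Problems. *SIAM J Comput* (1979) 8:410–21.
16. Impagliazzo R, Paturi R, Zane F. Which Problems Have Strongly Exponential Complexity? *J Comput Syst Sci* (2001) 63:512–30.
17. Harris TE. A Lower Bound for the Critical Probability in a Certain Percolation Process. *Proc Cambridge Philos Soc* (1960) 56:13–20.
18. Garey MR, Johnson DS. *Computers and Intractability*. Freeman (1979).
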